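\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf{e}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{No Algebraic Mixed-Integer Linear Reformulation of Worst-Case Problems with Binary Uncertainties Unless Learning with Errors Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact algorithms for two-stage robust optimization with binary uncertainty evaluate the worst case with a mixed-integer linear program (MILP) that contains a big-M bound or a Lagrange multiplier. The known efficiently computable values that are valid for every instance grow with the number of digits in the data. We ask whether a formula in the data, or a different MILP, can replace them. Call a polynomial-time algorithm \emph{algebraic} if its outputs are piecewise rational functions of the data whose number and complexity, including their degree, are polynomially bounded in the dimensions alone. Assuming that the learning with errors problem of lattice cryptography is hard, we prove that no algebraic algorithm converts the worst-case problem into a single MILP with bounded integer variables and the same optimal value, whatever auxiliary variables it introduces. Under the same assumption, no algebraic algorithm computes a valid multiplier, a valid big-M, such an MILP for bilevel linear programs, or any finite upper bound on the circuit imbalance of a matrix. Without the degree restriction, a strongly polynomial reformulation would yield an efficient test for noiseless sparse representations with one spare measurement. In the other direction, we give an algebraic algorithm for the multiplier when all but a fixed number of rows of the recourse matrix have entries in $\{0,\pm1\}$.
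\end{abstract}

\section{Motivation}\label{sec:motivation}

The usual way to solve a max-min problem is to dualize the inner minimization and pass the result to a mixed-integer linear programming (MILP) solver. This step needs a constant that is large enough, and a constant that is too small silently gives a wrong answer. The difficulty appears in several forms.
\begin{enumerate}
\item \emph{Worst-case scenarios.} Column-and-constraint generation~\cite{zz} and Benders decomposition for two-stage robust problems linearize products of binary and dual variables. They need a bound on the dual variables.
\item \emph{Exact penalties.} Subramanyam~\cite{sub} proposed a Lagrangian method that dispenses with these bounds. It needs one sufficiently large multiplier, for which~\cite{sub} sought a closed-form expression.
\item \emph{Bilevel programs.} The standard single-level reformulation needs a big-M constant, and heuristic choices can fail~\cite{pm}.
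\item \emph{Condition numbers.} Error bounds and running times in linear programming involve quantities such as the circuit imbalance, which bound all basic solutions at once~\cite{dhnv}.
\end{enumerate}
For rational data one can clear denominators and apply Cramer's rule~\cite{buchheim,ls}. The result depends on how the data are written: a change in the hundredth digit of one coefficient can multiply it by $10^{100}$ or more. One would prefer a formula in the data themselves, or an MILP that needs no such constant. This paper shows that, under a standard assumption from lattice cryptography, neither exists within a broad class of formulas.

\section{Problem Formulation and Contributions}\label{sec:formulation}

We consider the problem $\mathcal P$ of~\cite{sub} with continuous recourse, certain costs and a fixed first-stage decision. Its worst-case problem is
\begin{equation}\label{eq:wc}\tag{$\mathcal{WC}$}
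\omega=\max_{\xi\in\Xi}\Q(\xi),\qquad
\Q(\xi)=\min_{y\in\R^{n_2}_+}\{d^\top y: Wy\ge h+H\xi\}.
\end{equation}
Here $\Xi$ is $\{0,1\}^{n_p}$, possibly with a cardinality constraint. The \emph{data} are the $N$ entries of $(d,W,h,H)$, which are rational. The \emph{format} consists of the dimensions and the cardinality bound. We only consider instances on which $\Q$ is finite on $\Xi$. We write $\one$ for the vector of ones, $[n]=\{1,\dots,n\}$ and $a^\alpha=\prod_i a_i^{\alpha_i}$.

The Lagrangian of~\cite{sub} is
\[
\mathcal L(\xi,\lambda)=\min_{y\ge0,\ 0\le z\le\one}\{d^\top y+\lambda(\one^\top z+\one^\top\xi-2z^\top\xi): Wy\ge h+Hz\}.
\]
Its penalty term equals $\lambda\|z-\xi\|_1$. We call $\lambda\ge0$ a \emph{valid multiplier} if $\max_{\xi\in\Xi}\mathcal L(\xi,\lambda)=\omega$. By linear programming duality, $\omega$ is then the value of the MILP
\begin{equation}\label{eq:wcl}
\max_{\xi\in\Xi,\ \mu,\beta\ge0}\{h^\top\mu+\one^\top(\lambda\xi-\beta): W^\top\mu\le d,\ \ 2\lambda\xi-H^\top\mu-\beta\le\lambda\one\}.
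\end{equation}
We call $M$ a \emph{valid big-M} if, for every $\xi\in\Xi$, the dual of $\Q(\xi)$ has an optimal solution with $\|\mu\|_\infty\le M$.

Consider the recourse problem $\min\{1-y: \epsilon y\le1-\xi,\ 0\le y\le1\}$. For $0<\epsilon\le1$ its smallest valid multiplier is $1/\epsilon$, and for $\epsilon=0$ every multiplier is valid. A useful notion of formula must therefore allow divisions and case distinctions. The following one allows exponentially many cases.

\begin{definition}[Algebraic rule]\label{def:rule}
An \emph{algebraic rule} is a polynomial-time algorithm that maps an instance to a list of rational numbers and has the following property for some constant $c$. For every format with $N\ge2$ data, put $S=N^c$. There is a set $\F$ of at most $2^S$ integer polynomials in the data such that:
\begin{enumerate}[label=(\roman*),nosep]
\item each has degree at most $S$, and the absolute values of its coefficients sum to at most $2^S$;
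\item their signs ($-$, $0$ or $+$) at the data determine the format of the output, which has at most $S$ entries, and determine for each entry a pair $f,g\in\F$ such that the entry is the value of $f/g$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:rules}
The definition covers rules that copy the data into a fixed model of polynomial size. It covers polynomial-length expressions in sums, products, quotients, maxima and absolute values. It covers every algorithm that performs polynomially many arithmetic operations and comparisons while its intermediate results keep polynomial degree and coefficient length, which is Koiran's weak model~\cite{koiran} without real constants. It also covers the optimal value of a linear program, which is a ratio of subdeterminants selected by the signs of subdeterminants. The composition of two algebraic rules is algebraic, as one sees by substituting and clearing denominators. What the definition excludes is the use of quantities such as the common denominator of the data.
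\end{remark}

\begin{definition}[Reformulation]\label{def:ref}
A \emph{reformulation} maps each instance of \ref{eq:wc} to an MILP
\[
\max\{c_1^\top w+c_2^\top z: A_0w+B_0z\ge b_0,\ \ w\text{ real},\ \ z\text{ integer},\ \ \|z\|_\infty\le U\}
\]
whose optimal value differs from $\omega$ by less than $1/2$. The bound $U$ is part of the output.
\end{definition}

The variables of this MILP need not be related to $\xi$, $y$ or $\mu$, and the continuous ones may be unbounded.

\subsection{Literature review}

The closest work is the correction to~\cite{sub} by Lefebvre and Subramanyam~\cite{ls}. It shows that the closed-form multiplier of~\cite{sub} is not valid in general, and restores it under total unimodularity. It also computes a valid multiplier in polynomial time for bounded instances with integer data. That bound rests on Buchheim's big-M of polynomial encoding length for bilevel linear programs~\cite{buchheim}.

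Known hardness results concern \emph{given} or \emph{tight} constants. Kleinert, Labb\'e, Plein and Schmidt~\cite{klps} showed that verifying a big-M is hard. Tun\c{c}el~\cite{tuncel}, building on Khachiyan~\cite{khachiyan}, showed that the condition number $\bar\chi$ is hard to approximate, and this extends to the circuit imbalance~\cite{dhnv}. These results leave room for a formula that is valid but arbitrarily loose, and they do not address other MILP models. The representability theorem of Jeroslow and Lowe~\cite{jl} does concern all models, but only models of a fixed set. It gives no obstruction here, because every fixed instance of \ref{eq:wc} has the reformulation~\eqref{eq:wcl}.

Our proofs use several classical ideas. Lemma~\ref{lem:stable} is a quantitative form of the continuity conditions for finitely generated cones in~\cite{ww}. Lemma~\ref{lem:subst} is the principle behind Kronecker substitution and toric ideals~\cite{sturmfels}. Degree arguments in the weak model go back to Cucker, Shub and Smale~\cite{css}. Section~\ref{sec:positive} adapts the decomposition of Frank and Tardos~\cite{ft}. We are not aware of an earlier connection between MILP reformulations and the hardness of lattice problems of the kind shown here.

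\subsection{Contributions}

\begin{enumerate}
\item We prove that every algebraic reformulation of \ref{eq:wc} yields an efficient algorithm for a shortest vector problem with polynomial gap (Theorem~\ref{thm:reduction}). Hence none exists if learning with errors is hard (Theorem~\ref{thm:main}). This holds even with relatively complete recourse, data in $[-1,1]$, recourse decisions in $[0,1]$ and values in $\{0,1\}$.
\item Under the same assumption, we exclude algebraic rules for valid multipliers, valid big-M constants, reformulations of bilevel linear programs and upper bounds on the circuit imbalance (Theorem~\ref{thm:constants}). No accuracy is required of these bounds.
\item For strongly polynomial reformulations of unrestricted degree, we give a reduction from a sparse representation problem (Theorem~\ref{thm:strong}).
\item We give, unconditionally, an algebraic rule for a valid multiplier when $W$ has a fixed number of rows with entries outside $\{0,\pm1\}$ (Theorem~\ref{thm:positive}).
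\end{enumerate}

\begin{table}[!htbp]
\centering
\caption{Computing a valid multiplier for \ref{eq:wc} in polynomial time.}
\label{tab:summary}
\begin{tabularx}{\textwidth}{XXl}
\toprule
Instances & Type of rule & Status\\
\midrule
Totally unimodular, integer data & Closed form & Exists~\cite{ls}\\
General & Depends on the digits & Exists~\cite{buchheim,ls}\\
Fixed number of general rows & Algebraic & Exists (Theorem~\ref{thm:positive})\\
General & Algebraic & None under \ref{a:lwe} (Theorem~\ref{thm:constants})\\
\bottomrule
\end{tabularx}
\end{table}

Table~\ref{tab:summary} compares the results on multipliers. Section~\ref{sec:main} proves the negative results, Section~\ref{sec:positive} proves the positive one, and Section~\ref{sec:conclusions} discusses their limits.

\section{Nonexistence of Algebraic Reformulations}\label{sec:main}

For a dimension $\nu$ and a prime $q$, put $m=2\nu+2$. The learning with errors distribution is that of the matrix $Y=[\,Y_0\mid Y_0s+e\,]\in\Z_q^{m\times(\nu+1)}$. Here $Y_0$ and $s$ are uniform, and $e$ consists of independent centered Gaussians of standard deviation $\nu$, rounded to integers. Theorems~\ref{thm:main} and~\ref{thm:constants} use the following assumption.
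\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item\label{a:lwe} There is no constant $C'\ge2$ for which a randomized polynomial-time algorithm distinguishes $Y$ from a uniform matrix with advantage $1/2$, for all large $\nu$ and all primes $q\in[\nu^{C'},2\nu^{C'}]$.
\end{enumerate}
Regev~\cite{regev} showed that such a distinguisher would give a polynomial-time quantum algorithm that approximates the length of the shortest vector of every lattice within a polynomial factor. See~\cite{blprs} for classical reductions.

\subsection{Main results}

The plan is to turn an integer matrix $G$ into the gains of a lossy network. If $G$ has a short integer kernel vector, then the worst-case value jumps under a tiny change of the gains, and any reformulation must show an efficiently detectable trace of the jump. If $G$ has no moderately short kernel vector, then the gains look generic to polynomials of low degree, and an algebraic rule shows no such trace.

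We first describe the network. Its parameters are $\theta=(a,\delta)\in(0,1]^n\times(0,1]$. Let $\gamma\in\R^{n^4}$ list each $a_i$ exactly $n^3$ times. A \emph{line} with switches $\zeta\in\{0,1\}^{n^4}$ and inflow $s$ has variables $u,v\in\R_+^{n^4}$ and constraints
\[
u_1+v_1=s,\qquad u_{l+1}+v_{l+1}=\gamma_lu_l+v_l\ \ (l<n^4),\qquad u\le\zeta,\qquad v\le\one-\zeta .
\]
Its outflow is $\gamma_{n^4}u_{n^4}+v_{n^4}$. Each stage thus has a lossy arc and a lossless arc, exactly one of which has failed.

Let $\xi=(\xi^1,\xi^2)$ range over $\Xi=\{0,1\}^{2n^4}$. Take four lines whose switches and inflows are $(\xi^1,s)$, $(\xi^2,s)$, $(\xi^1,s')$ and $(\xi^2,s')$, and call their outflows $o_1,\dots,o_4$. The recourse problem is
\begin{equation}\label{eq:network}
\min\{y_0:\ y_0+s+s'=1,\ \ o_1\le o_2,\ \ o_3\ge o_4+\delta s',\ \ y_0,s,s'\ge0\},
\end{equation}
subject to the constraints of the four lines. Writing each equation as two inequalities gives an instance of \ref{eq:wc} with $N=O(n^8)$ data, each of which is $0$, $\pm1$, $\pm a_i$ or $\pm\delta$. Denote its worst-case value by $\omega(\theta)$.

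\begin{lemma}[Worst-case value of the network]\label{lem:network}
Problem~\eqref{eq:network} is feasible for every $\xi$, its variables lie in $[0,1]$, and its value is $0$ or $1$. Moreover, $\omega(\theta)=1$ if and only if $0<a^\alpha-a^\beta<\delta$ for some $\alpha,\beta\in\{0,\dots,n^3\}^n$.
\end{lemma}
\begin{proof}
For an inflow $s\in[0,1]$, a line has exactly one feasible flow. Its entries are at most $1$, and its outflow is $s\gamma^\zeta$. With $p=\gamma^{\xi^1}-\gamma^{\xi^2}$, the two outflow constraints read $sp\le0$ and $s'(p-\delta)\ge0$. If $p\le0$ we can take $s=1$, and if $p\ge\delta$ we can take $s'=1$; the value is then $0$. Otherwise $s=s'=0$ and the value is $1$. Finally, $\gamma^\zeta$ ranges over the stated monomials.
\end{proof}

Append the constraint $c_1^\top w+c_2^\top z\ge1/2$ to the MILP that a reformulation returns for this instance. We obtain a system
\begin{equation}\label{eq:system}
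Aw+Bz\ge b,\qquad w\text{ real},\quad z\text{ integer},\quad\|z\|_\infty\le U,
\end{equation}
denoted by $\Sigma(\theta)$, which is feasible if and only if $\omega(\theta)=1$. Define
\[
I(A)=\{i:\ \mu_i>0\text{ for some }\mu\ge0\text{ with }A^\top\mu=0\}.
\]
This set can be computed by linear programming. The next lemma says that a small perturbation can make~\eqref{eq:system} feasible only by raising the rank of one submatrix. That submatrix does not depend on $z$, so the condition can be checked without solving the MILP.

\begin{lemma}[Stability of infeasibility]\label{lem:stable}
There is a polynomial $\sigma$ with the following property. Let $(A,B,b,U)$ be an infeasible system~\eqref{eq:system} of encoding length $L$, and put $I=I(A)$ and $\eta=2^{-\sigma(L)}\le1$. Let $(A',B',b',U')$ have the same format and differ from it by at most $\eta$ in every entry. If the rows indexed by $I$ satisfy $\rank A'_I\le\rank A_I$, then the second system is also infeasible.
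\end{lemma}
\begin{proof}
Fix an integer vector $z$ with $\|z\|_\infty\le U'$. For $\eta<2^{-L}$ it also satisfies $\|z\|_\infty\le U$. Put $r=b-Bz$ and $r'=b'-B'z$. The system $Aw\ge r$ is infeasible, so it has a Farkas certificate, which is supported in $I$. Adding a small multiple of a nonnegative kernel vector of $A^\top$ with support $I$, and scaling, gives a solution of
\[
A^\top\mu=0,\qquad r^\top\mu\ge1,\qquad\mu_i\ge1\ \ (i\in I),\qquad\mu_i=0\ \ (i\notin I).
\]
Choose a solution of polynomial encoding length~\cite[Chapter~10]{schrijver}. Let $E$ be a nonsingular submatrix of $A_I$ of order $\rank A_I$, with rows $I_0$ and columns $J_0$, and let $E'$ be the corresponding submatrix of $A'$. There is a number $\Gamma=2^{\mathrm{poly}(L)}\ge2^L$, independent of $z$, that bounds the order of $E$, the quantities $\|\mu\|_1$, $\|r\|_\infty$ and $1+\|z\|_1$, and the $\ell_1$ operator norm of $E^{-\top}$. Choose $\sigma$ so that $\eta\le1/(5\Gamma^4)$.

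The operator norm of $(E'-E)^\top$ is at most $\Gamma\eta\le1/(2\Gamma)$. Hence $E'$ is nonsingular and $E'^{-\top}$ has norm at most $2\Gamma$. Each entry of $A'^\top\mu=(A'-A)^\top\mu$ is at most $\eta\Gamma$ in absolute value. So there is a vector $\Delta$, supported in $I_0$ and with $\|\Delta\|_1\le2\eta\Gamma^3\le1$, such that $\mu'=\mu-\Delta$ is orthogonal to the columns $J_0$ of $A'$. (If the rank is zero, take $\Delta=0$.)

By the rank hypothesis, the columns $J_0$ span the column space of $A'_I$. Therefore $A'^\top\mu'=0$. Also $\mu'\ge0$, and
\[
r'^\top\mu'\ \ge\ r^\top\mu-\|r\|_\infty\|\Delta\|_1-\|r'-r\|_\infty\|\mu'\|_1\ \ge\ 1-2\eta\Gamma^4-2\eta\Gamma^2\ >\ 0 .
\]
Thus $A'w\ge r'$ is infeasible.
\end{proof}

A \emph{relation} of a matrix $G\in\Z_+^{k\times n}$ is a nonzero $x\in\Z^n$ with $Gx=0$. Its \emph{length} is $\|x\|_\infty$.

\begin{lemma}[Monomial substitution]\label{lem:subst}
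Suppose that $G$ has no relation of length at most $D$. Let $F(a,\delta)$ be a nonzero polynomial of degree at most $D$, and let $\delta_0>0$. Then substituting $a_i=\prod_{j\in[k]}t_j^{G_{ji}}$ and $\delta=\delta_0t_0$ gives a nonzero polynomial in $t_0,\dots,t_k$.
\end{lemma}
\begin{proof}
The monomial $a^\alpha\delta^l$ becomes $\delta_0^l\,t_0^l\,t^{G\alpha}$. If two different monomials of $F$ had proportional images, then the difference of their exponents $\alpha$ would be a relation of length at most $D$. Hence nothing cancels.
\end{proof}

We can now state the reduction, which needs no assumption.

\begin{theorem}[Reformulations detect short relations]\label{thm:reduction}
Suppose that some algebraic rule is a reformulation on the instances~\eqref{eq:network}. Then there are a constant $C$ and a randomized algorithm with the following properties. Given $G\in\Z_+^{k\times n}$ with $n\ge2$, it runs in time polynomial in $k$, $n$ and the largest entry of $G$.
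\begin{enumerate}[nosep]
\item If $G$ has a relation of length at most $n^3$, it always answers \textsc{yes}.
\item If $G$ has no relation of length at most $n^C$, it answers \textsc{no} with probability at least $7/8$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[!htbp]
\caption{Detection of short relations with an algebraic reformulation}
\label{alg:detect}
\begin{algorithmic}[1]
\STATE Draw $t_0,\dots,t_k$ independently and uniformly from $\{1/T,2/T,\dots,1\}$.
\STATE Set $a_i=\prod_{j\in[k]}t_j^{G_{ji}}$ for $i\in[n]$, $\delta=t_0T^{-\bar gn^4}$ and $\theta=(a,\delta)$.
\STATE Compute $\Sigma(\theta)=(A,B,b,U)$, the set $I=I(A)$ and the tolerance $\eta$ of Lemma~\ref{lem:stable}.
\STATE Set $K=T^{\bar gn^4+1}$ and $\epsilon=\min\{\delta/(2n^3),\ \eta/(S\,2^{2S+2}K^{2S})\}$.
\FOR{$i\in[n]$}
\STATE Obtain $\theta^i$ from $\theta$ by replacing $a_i$ with $(1-\epsilon)a_i$. Compute $\Sigma(\theta^i)=(A',B',b',U')$.
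\STATE Return \textsc{yes} if the two systems differ in format, differ by more than $\eta$ in some entry, or satisfy $\rank A'_I>\rank A_I$.
\ENDFOR
\STATE Return \textsc{no}.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $S$ and $\F$ be as in Definition~\ref{def:rule} for the format of~\eqref{eq:network}; we may assume that $c$ is a positive integer. Choose an integer $C\ge3$ such that $S^3\le n^C$ for all $n\ge2$. Let $\bar g$ be the larger of $1$ and the largest column sum of $G$. Let $T$ be the smallest power of two that is at least $8\bar gn^C2^{3S^3}$. We use Algorithm~\ref{alg:detect}. All its numbers have polynomial length, and it solves only linear programs and rank problems, so it runs in polynomial time.

Suppose first that $G$ has a relation $x$ of length at most $n^3$. Every monomial in Lemma~\ref{lem:network} is an integer multiple of $T^{-\bar gn^4}$, and this number is at least $\delta$. Hence $\omega(\theta)=0$, and $\Sigma(\theta)$ is infeasible.

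Replacing $x$ with $-x$ if necessary, we may assume that $x_i<0$ for some $i$. Let $\alpha$ and $\beta$ be the positive and negative parts of $x$. Then $G\alpha=G\beta$, so $a^\alpha=a^\beta$. At $\theta^i$, the difference of these two monomials equals
\[
a^\beta\big(1-(1-\epsilon)^{\beta_i}\big)\in(0,n^3\epsilon]\subseteq(0,\delta).
\]
Hence $\omega(\theta^i)=1$, and $\Sigma(\theta^i)$ is feasible. By Lemma~\ref{lem:stable}, one of the three tests returns \textsc{yes}.

Suppose now that $G$ has no relation of length at most $n^C$. Consider all square matrices of order at most $S$ whose entries are formal quotients of members of $\F$. Multiplying the determinant of such a matrix by the product of all its denominators gives a polynomial of degree at most $S^3$. Let $\mathcal G$ consist of these polynomials and the members of $\F$, all regarded as polynomials in $\theta$. Then
\[
|\mathcal G|\le S\,2^{2S^3}+2^S\le2^{3S^3}.
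\]
By Lemma~\ref{lem:subst}, each nonzero member of $\mathcal G$ becomes a nonzero polynomial in $t_0,\dots,t_k$ of degree at most $\bar gn^C$. By the Schwartz--Zippel lemma~\cite{schwartz}, it vanishes at the random point with probability at most $\bar gn^C/T$. So, with probability at least $7/8$,
\begin{equation}\label{eq:generic}
\text{every member of $\mathcal G$ that vanishes at $\theta$ vanishes identically.}
\end{equation}
We show that the algorithm then answers \textsc{no}. Fix $i\in[n]$.

The data at $\theta$ and $\theta^i$ lie in $[-1,1]^N$ and differ by at most $\epsilon$ in each entry. On this box, each $f\in\F$ is bounded by $2^S$ and is $S2^S$-Lipschitz in the maximum norm. The data at $\theta$ are multiples of $1/K$. By~\eqref{eq:generic}, either $f$ vanishes at both points, or
\[
|f(\theta)|\ge K^{-S}\quad\text{and}\quad|f(\theta^i)-f(\theta)|\le S2^S\epsilon\le K^{-S}/2 .
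\]
Thus the two points have the same signs. The two systems therefore have the same format, and their entries are given by the same quotients. A quotient $f/g$ changes by at most
\[
\frac{2\cdot2^S\cdot S2^S\epsilon}{K^{-2S}/2}\le\eta .
\]
Finally, suppose that a minor of $A_I$ is zero. Then the corresponding member of $\mathcal G$ vanishes at $\theta$, and hence identically. So the same minor of $A'_I$ is zero. This gives $\rank A'_I\le\rank A_I$, and no test returns \textsc{yes}.
\end{proof}

The constant $C$ depends on the rule but not on the entries of $G$. We can therefore choose the modulus $q$ after the rule has been fixed.

\begin{theorem}[No algebraic reformulation]\label{thm:main}
Under \ref{a:lwe}, no algebraic rule is a reformulation of \ref{eq:wc}. This remains true if the rule only has to work when $\Xi=\{0,1\}^{n_p}$, the data lie in $[-1,1]$, all feasible recourse decisions lie in $[0,1]^{n_2}$, and $\Q(\xi)\in\{0,1\}$ for all $\xi$.
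\end{theorem}
\begin{proof}
By Lemma~\ref{lem:network}, the instances~\eqref{eq:network} have these properties. Suppose that such a rule exists, and let $C$ be as in Theorem~\ref{thm:reduction}. Put $C'=2C+1$, and let $q\in[\nu^{C'},2\nu^{C'}]$ be prime.

Given $Y\in\Z_q^{m\times(\nu+1)}$, compute a matrix $P\in\{0,\dots,q-1\}^{k\times m}$ whose rows form a basis of the left kernel of $Y$ modulo $q$. Then $Px\equiv0$ if and only if $x$ lies in the column space of $Y$ modulo $q$. Run Algorithm~\ref{alg:detect} on $G=[\,P\mid q\,\mathrm{Id}_k\,]$. This matrix has $n=m+k\le2m$ columns and polynomially bounded entries, so the running time is polynomial in $\nu$.

Suppose that $Y$ has the learning with errors distribution. With probability $1-o(1)$ we have $0<\|e\|_\infty\le\nu^2$. Since $e$ lies in the column space of $Y$, the vector $(e,-Pe/q)$ is a relation of $G$. Its length is at most $m\nu^2\le n^3$, so the answer is \textsc{yes}.

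Suppose that $Y$ is uniform, and put $D=(2m)^C$, which is less than $q/2$ for large $\nu$. A relation $(x,x')$ of length at most $n^C$ has $x\ne0$ and $\|x\|_\infty\le D$, and satisfies $x\equiv Yv$ for some nonzero $v\in\Z_q^{\nu+1}$. For each such $v$, the vector $Yv$ is uniform. Hence such a relation exists with probability at most
\[
q^{\nu+1}\Big(\frac{2D+1}{q}\Big)^{m}=\Big(\frac{(2D+1)^2}{q}\Big)^{\nu+1}=o(1).
\]
The answer is therefore \textsc{no} with probability at least $7/8-o(1)$. This contradicts \ref{a:lwe}.
\end{proof}

\begin{remark}
At $\theta$, the proof only uses that the MILP does not overestimate $\omega$, which holds for~\eqref{eq:wcl} with every $\lambda\ge0$. Accuracy is needed only at $\theta^i$, and $\omega$ is constant on a neighborhood of this parameter. So for multipliers, the obstruction persists even if validity is not required at parameters where the worst-case value jumps.
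\end{remark}

\subsection{Lagrange multipliers and big-M constants}

The \emph{circuit imbalance} $\kappa(V)$ of a matrix $V$ is the largest ratio $|x_i/x_j|$, $x_j\ne0$, over the nonzero kernel vectors $x$ of $V$ with minimal support. The following standard observations relate the constants of Section~\ref{sec:motivation}.

\begin{lemma}[Relations among the constants]\label{lem:constants}
For every instance of \ref{eq:wc}:
\begin{enumerate}[nosep]
\item If $M$ is a valid big-M, then $M\sum_{i,j}|H_{ij}|$ is a valid multiplier.
\item Every upper bound on $\kappa([\,W^\top\mid\mathrm{Id}\mid-d\,])$ is a valid big-M.
\item Suppose that all nonzero subdeterminants of $W$ are at least $\tau>0$ in absolute value, and that $\bar w\ge1$ bounds the absolute values of the entries of $W$ and $d$. Then $n_2!\,\bar w^{n_2}/\tau$ is a valid big-M.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ be dual optimal for $\Q(\xi)$ with $\|\mu\|_\infty\le M$, and put $\lambda=M\sum|H_{ij}|$. Every $(y,z)$ that is feasible in $\mathcal L(\xi,\lambda)$ satisfies
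\[
d^\top y\ge\mu^\top Wy\ge\mu^\top(h+Hz)\ge\Q(\xi)-\lambda\|z-\xi\|_1 .
\]
Hence $\mathcal L(\xi,\lambda)\ge\Q(\xi)$, and $z=\xi$ gives equality.

For the other two statements, take an optimal basic solution $(\mu,s)$ of $W^\top\mu+s=d$, $\mu,s\ge0$. Its support indexes linearly independent columns, so $(\mu,s,1)$ is a kernel vector of minimal support. This proves the second statement. The nonzero entries of $\mu$ solve a system whose matrix is a nonsingular submatrix of $W^\top$, so the third follows from Cramer's rule.
\end{proof}

\begin{theorem}[No algebraic constants]\label{thm:constants}
Under \ref{a:lwe}, there is no algebraic rule for any of the following tasks.
\begin{enumerate}[nosep]
\item Compute a valid multiplier for \ref{eq:wc}.
\item Compute a valid big-M for \ref{eq:wc}.
\item Compute a finite upper bound on the circuit imbalance of a matrix, or a positive lower bound on the absolute values of its nonzero subdeterminants.
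\item Convert every optimistic bilevel linear program with finite optimal value, coupling constraints allowed, into an MILP with bounded integer variables and the same optimal value.
\end{enumerate}
\end{theorem}
\begin{proof}
Inserting an algebraic multiplier into~\eqref{eq:wcl} gives an algebraic reformulation, contrary to Theorem~\ref{thm:main}. By Lemma~\ref{lem:constants} and Remark~\ref{rem:rules}, a rule for the second or third task gives one for the first.

For the fourth task we use the standard encoding of binary variables~\cite{ahjs}. The leader chooses $\xi\in[0,1]^{n_p}$. The follower minimizes $d^\top y-\one^\top\pi$ subject to the constraints of $\Q(\xi)$, $\pi\le\xi$ and $\pi\le\one-\xi$. The leader imposes $\pi=0$, which forces $\xi$ to be binary, and maximizes $d^\top y$. This bilevel program only copies the data, and its value is $\omega$ when $\Xi=\{0,1\}^{n_p}$. So Theorem~\ref{thm:main} applies.
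\end{proof}

\subsection{Strongly polynomial algorithms of unrestricted degree}

We call an algorithm \emph{strongly polynomial} if it starts from the data and the constants $0$ and $1$, performs a number of exact operations $+,-,\times,\div$ and sign tests that is polynomial in $N$, and produces only numbers of polynomial length. We do not assume that its intermediate results have polynomial degree, so Theorem~\ref{thm:main} need not apply. Lemma~\ref{lem:stable} still gives a reduction from a different problem.

\begin{theorem}[Reformulations detect sparse representations]\label{thm:strong}
Suppose that some strongly polynomial algorithm is a reformulation of \ref{eq:wc}. Then there are a polynomial $p$ and a randomized polynomial-time test with the following properties. Its input is $X\in[T]^{m\times2m}$ and $x\in[T]^m$, where $T=2^{p(m)}$.
\begin{enumerate}[nosep]
\item It accepts a uniformly random input with probability at least $3/4$.
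\item It accepts any input in which $x$ is a linear combination of $m-1$ columns of $X$ with probability at most $2^{-m}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Divide $X$ by $T$ and $x$ by $m!\,T^{m+1}$. By Cramer's rule, if $x$ is a combination of $m-1$ columns, then it is now such a combination with coefficients in $[-1,1]$. Let $\Xi=\{\xi\in\{0,1\}^{2m}:\one^\top\xi\le m-1\}$, write $X_j$ for the columns, and define
\[
\rho_\xi=\min_{|y|\le\xi}\|x-Xy\|_\infty=\max_{\|\pi\|_1\le1}\Big\{x^\top\pi-\sum_j\xi_j|X_j^\top\pi|\Big\}.
\]
Every positive $\rho_\xi$ is at least some $\delta_0=2^{-\mathrm{poly}(m,\log T)}$ that depends only on $m$ and $T$. Draw $\delta$ uniformly from $\{\delta_0/T,2\delta_0/T,\dots,\delta_0\}$ and put $\theta=(X,x,\delta)$. Consider the recourse problem that minimizes $y_0$ subject to $y_0,s,s',v\ge0$ and
\begin{gather*}
y_0+s+s'=1,\qquad Xy=sx,\qquad|y|\le\xi,\qquad|y|\le s\one,\\
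\|\pi\|_1\le s',\qquad v_j\ge|X_j^\top\pi|-(1-\xi_j)\ \ (j\in[2m]),\qquad x^\top\pi-\one^\top v\ge\delta s'.
\end{gather*}
After splitting the free variables, this is an instance of \ref{eq:wc} whose data are constants or entries of $\pm\theta$. If $\rho_\xi=0$ then $s=1$ is feasible, and otherwise $s=0$. Since $|X_j^\top\pi|\le1$, the choice $s'=1$ is feasible if $\rho_\xi\ge\delta$, and otherwise $s'=0$. Thus the value is $1$ if $0<\rho_\xi<\delta$, and $0$ otherwise. In particular, the system $\Sigma(\theta)$ for this instance is infeasible.

The test computes $\Sigma(\theta)$ and $I=I(A)$, and then finds $\rank A_I$ by Gaussian elimination. The reformulation and the elimination together form a straight-line program in $\theta$ with sign tests. The test accepts if every tested quantity that was found to be zero vanishes identically as a rational function of $\theta$. Keeping numerators and denominators separately turns this into identity testing for division-free straight-line programs. That can be done in randomized polynomial time, with total error at most $2^{-m}$ and no error on identically zero programs~\cite{im}.

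Over all choices of $I$ and all outcomes of the sign tests, there are $2^{\mathrm{poly}(m)}$ numerators, each of degree $2^{\mathrm{poly}(m)}$. These bounds do not depend on $T$. For $p$ large enough, the Schwartz--Zippel lemma gives the first property.

For the second, suppose that all the identities hold. Then every rational $\theta'$ close enough to $\theta$ follows the same computation path. So $\Sigma(\theta')$ is close to $\Sigma(\theta)$, and its rows $I$ have the same rank. By Lemma~\ref{lem:stable}, its worst-case value is $0$. If $x$ were a combination of $m-1$ columns, we could move it slightly off their span and obtain $0<\rho_\xi<\delta$, so that the value would be $1$. Hence on such an input some identity fails, and the test accepts only if the identity test errs.
\end{proof}

We know of no such test. It would detect noiseless sparse representations with a single spare measurement, whereas $\ell_1$ minimization needs a constant fraction of spare measurements~\cite{dt}. The hardness of this task is less studied than \ref{a:lwe}, so we state Theorem~\ref{thm:strong} only as a reduction.

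\section{Computation of Multipliers with Few General Rows}\label{sec:positive}

The network~\eqref{eq:network} is hard because its subdeterminants multiply many data together. Lattice basis reduction only guarantees exponentially large integers, and as exponents these would cost exponential degree. As coefficients they cost no degree at all, which leads to the following result.

\begin{theorem}[Algebraic multiplier]\label{thm:positive}
For every fixed $k$, there is an algebraic rule that computes a valid big-M and a valid multiplier for all instances of \ref{eq:wc} in which at most $k$ rows of $W$ contain an entry outside $\{0,\pm1\}$.
\end{theorem}
\begin{proof}
The signs of $W_{ij}$ and $W_{ij}\pm1$ identify the exceptional rows. Let $x\in\R^p$, $p\le(n_2+1)^k$, list all products that take at most one entry from each of them, including the empty product. By the Leibniz formula, every subdeterminant of $W$ equals $b^\top x$ for an integer vector $b$ with $\|b\|_1\le R:=n_2!$. By Lemma~\ref{lem:constants}, it suffices to bound the nonzero values $|b^\top x|$ from below.

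We use the following result of~\cite{lll}: given a rational $u\in\R^p$, one can find in polynomial time an integer $1\le q\le\bar q:=2^{p^2}(4R)^p$ and a vector $v\in\Z^p$ with $\|qu-v\|_\infty\le1/(4R)$.

Start with $x^0=x$. While $x^j\ne0$, put $s_j=\|x^j\|_\infty$, round $x^j/s_j$ down to multiples of $1/(4R\bar q)$, and apply this result to the rounded vector. We obtain $q_j$ and $v^j$ with $\|q_jx^j/s_j-v^j\|_\infty\le1/(2R)$. Set
\[
x^{j+1}=x^j-\frac{s_j}{q_j}v^j,\qquad\text{so that}\qquad\|x^{j+1}\|_\infty\le\frac{s_j}{2Rq_j}.
\]
Wherever $x^j/s_j$ equals $0$ or $\pm1$, the approximation is exact and $x^{j+1}$ vanishes. So the support shrinks, and the process stops within $p$ steps. Let $s_*$ be the last, and smallest, of the $s_j$.

If $b^\top x\ne0$, there is a first $j$ with $b^\top v^j\ne0$. Then
\[
|b^\top x|=|b^\top x^j|\ge\frac{s_j}{q_j}-R\|x^{j+1}\|_\infty\ge\frac{s_j}{2q_j}\ge\frac{s_*}{2\bar q}=:\tau .
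\]

It remains to check that the rule is algebraic. Given the earlier choices, the entries of $x^j$ are linear forms in $x$ whose rational coefficients have length polynomial in $N$. The position and sign of the largest entry, and the rounded vector, are determined by the signs of such forms. They in turn determine $q_j$ and $v^j$. There are $2^{\mathrm{poly}(N)}$ such forms, each has degree at most $k$ in the data, and $\tau$ is one of them. Composing with the formulas of Lemma~\ref{lem:constants} completes the proof.
\end{proof}

The resulting multiplier may be very large. The theorem only says that it can be computed without reference to the digits of the data.

\section{Conclusions}\label{sec:conclusions}

The Lagrangian method of~\cite{sub} aimed at an exact MILP for the worst case that needs no bounds on dual variables and has a closed-form multiplier. If learning with errors is hard, no algebraic rule achieves this for general linear recourse, with that MILP or with any other whose integer variables are bounded. Some restriction on the recourse matrix, such as the one in~\cite{ls} or in Theorem~\ref{thm:positive}, is therefore needed.

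The result concerns one linear model that reproduces the worst-case value. It does not cover methods that solve a sequence of MILPs, such as the doubling scheme of~\cite{sub}, or methods that only use an optimal solution or the sign of an optimal value. Linearity is also essential: for binary $\xi$, the implication $\xi=0\Rightarrow v=0$ holds exactly when $v^2\le\xi t$ for some $t\ge0$, so second-order cone models need no constant.

Three questions remain open. Can \ref{a:lwe} be replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$? Can a standard assumption exclude strongly polynomial reformulations of unrestricted degree? Do unbounded integer variables help?

\end{document}
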